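# Sharp stability of the metric characterization of the reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed set has reach at least $r$ exactly when its geodesic distances do not exceed those of a sphere of radius $r$. Cholaquidis, Fraiman and Moreno estimate the reach by checking this inequality up to a factor $1+\eta$. We ask what the relaxed inequality certifies. We prove that a compact set satisfying it is close, in Hausdorff distance, to a set of reach at least $r$. The distance is of order $\eta\log(1/\eta)$ in the plane and $\sqrt\eta$ in every higher dimension, and both orders are optimal. We then find the order of the error of the estimator, up to a term of order $\eta$, for every compact set of finite positive reach. This confirms its consistency, but shows that the rate stated for it requires further hypotheses.

## 1 Introduction

The reach of a compact set $M\subset\mathbb R^d$, introduced by Federer (1959), is the supremum of the radii $r$ such that every point at distance less than $r$ from $M$ has a single nearest point in $M$. It controls both curvature and bottlenecks, and it is the usual regularity parameter in set estimation and manifold learning. It is also unstable, since an arbitrarily small dent can make it vanish. For this reason, estimators of the reach usually relax some exact characterization.

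Aamari et al. (2019) start from Federer's formula in terms of tangent spaces. Berenfeld et al. (2022) use the convexity defect function of Attali, Lieutier and Salinas (2013). Aamari, Berenfeld and Levrard (2023) obtain nearly minimax rates on $\mathcal C^k$ manifolds, combining curvature estimates with geodesic distances between well separated points. For general compact sets, Cotsakis (2022) relaxes a midpoint inequality and obtains a rate under a regularity assumption on the relaxed quantity.

Cholaquidis, Fraiman and Moreno (2021), hereafter CFM, start from the metric characterization of Boissonnat, Lieutier and Wintraecken (2019). Their estimator $\hat r_n$ is the largest radius for which the distances in the $\varepsilon_n$-neighbourhood graph are at most $1+\varepsilon_n^2$ times the spherical ones.

These works study whether a relaxed quantity converges to the reach. We consider a converse question, which does not seem to have been addressed. *If a set passes the relaxed test with radius $r$, is there a nearby set whose reach really is about $r$?* In particular, is $\hat r_n$ nearly the reach of some set close to the data?

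The answer is yes, with an accuracy that depends on the dimension. Take $r=1$, let $1+\eta$ be the tolerated factor, and allow the nearby set to have reach $1-\tau$. For sets of bounded diameter, the optimal Hausdorff distance is of order
$$\eta\log\frac1{\tau+\eta}\quad\text{if } d=2,\qquad\qquad \frac{\eta}{\tau+\sqrt\eta}\quad\text{if } d\ge3 .$$
The logarithm is caused by a dent spread over many scales, and the square root by torsion.

The upper bound in general dimension combines two known tools. The first is the comparison of a geodesic with the boundary of an empty ball, used by Boissonnat, Lieutier and Wintraecken and earlier for sets of small distortion (Gromov, 1999). The second is the theory of $\mu$-reach and double offsets of Chazal et al. (2007, 2009). The planar bound needs a different argument, which shows that the $s$-convex hull has reach at least $s$. In general $s$-convexity is weaker than positive reach (Cuevas, Fraiman and Pateiro-López, 2012). The closest result we know, by Colesanti and Manselli (2010), concerns connected planar sets contained in a disc of radius $s$.

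Section 2 states the geometric results. In Section 3 we apply them to $\hat r_n$ and determine the order of its error. Section 4 proves the lower bounds. Section 5 treats the two examples of CFM, and a third one for which their rate fails. The remaining proofs are in the Appendix.

## 2 Main definitions and geometric results

The sets $K,M,N\subset\mathbb R^d$ are non-empty and compact. We write $d(z,K)$ for the distance from $z$ to $K$, $B(K,t)=\{z:d(z,K)\le t\}$ for the parallel set, and $d_H$ for the Hausdorff distance. The geodesic distance $d_K(x,y)$ is the length of a shortest path in $K$, and is infinite if there is none. The letters $c,C$ denote positive constants, absolute unless stated otherwise, and $x\asymp y$ means $cy\le x\le Cy$.

A chord of length $\ell\le 2r$ in a circle of radius $r$ subtends an arc of length
$$a_r(\ell)=2r\arcsin\frac{\ell}{2r}=\ell\,F\Big(\frac\ell{2r}\Big),\qquad F(v)=\frac{\arcsin v}{v}=1+\frac{v^2}6+\cdots .$$
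The series has positive coefficients, so $F(v)\le1+(\pi/2-1)v^2$ on $[0,1]$.

**Definition 1.** For $\eta\ge0$, let $\operatorname{reach}_\eta(K)$ be the supremum of the $r>0$ such that
$$d_K(x,y)\le(1+\eta)\,a_r(\|x-y\|)\quad\text{for all }x,y\in K\text{ with }\|x-y\|<2r. \tag{1}$$

Inequality (1) holds for every finite $r\le\operatorname{reach}_\eta(K)$. Theorem 1 of Boissonnat, Lieutier and Wintraecken (2019) states that
$$\operatorname{reach}_0(K)=\operatorname{reach}(K). \tag{2}$$
For $\eta>0$, a set satisfying (1) may have re-entrant corners, and hence reach zero.

We use the following facts from Federer (1959, 4.8, 4.9 and 4.18). Here $\operatorname{Tan}(M,p)$ is the tangent cone, and in the first two facts $M$ has reach $r_0>0$.

* **(F1)** For $t<r_0$, the nearest point map is $r_0/(r_0-t)$-Lipschitz on $B(M,t)$, and $B(M,t)$ has reach at least $r_0-t$.
* **(F2)** $\operatorname{Tan}(M,p)$ is a closed convex cone. A unit vector $\nu$ lies in its polar cone, and is then called normal, if and only if $d(p+t\nu,M)=t$ for some, equivalently all, $t\in(0,r_0]$.
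* **(F3)** The reach of any $M$ is the infimum of $\|q-p\|^2/\big(2d(q-p,\operatorname{Tan}(M,p))\big)$ over the $p,q\in M$ with non-zero denominator.

**Definition 2.** For $0<\rho\le s$, let $A_s=\{z:d(z,K)\ge s\}$. The *double offset* of $K$ is $K_{s,\rho}=\{y:d(y,A_s)\ge\rho\}$.

This compact set contains $K$, and $K_{s,s}$ is the $s$-convex hull of $K$. The constants in the following theorem, proved in the Appendix, depend neither on the dimension nor on the size of $K$.

**Theorem 1.** *Let $K$ satisfy (1) with $\eta>0$, and let $0<\tau\le1/2$.*

*(a) If $\tau\ge9\sqrt\eta$, some double offset $N$ of $K$ satisfies*
$$\operatorname{reach}(N)\ge(1-\tau)r,\qquad d_H(K,N)\le 80\,r\eta/\tau .$$

*(b) Let $s=(1-\tau)r$, suppose that $r_0=\operatorname{reach}(K)\in[0,s]$, and put*
$$\Lambda=\log\frac{r-r_0}{r-s}\le\log\frac1\tau .$$
*Assume one of the following:*

* *$d=2$ and $\tau\ge800\eta(1+\Lambda)$;*
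* *$K$ is a union of closed balls of radius $\lambda>0$, and $\tau\ge40\eta(1+r/\lambda)$.*

*Then*
$$\operatorname{reach}(K_{s,s})\ge s,\qquad d_H(K,K_{s,s})\le40\,r\eta\Lambda .$$

Of course, if $r_0>s$ then $K$ itself has the required reach.

To state the optimality of these bounds, fix $R\ge1$ and let
$$S_d(\eta,\tau)=\sup_K\ \inf\{d_H(K,N):\operatorname{reach}(N)\ge1-\tau\},$$
where $K\subset\mathbb R^d$ ranges over the sets of diameter at most $R$ with $\operatorname{reach}_\eta(K)\ge1$.

**Theorem 2.** *For $0<\eta\le c$ and $0\le\tau\le c$,*
$$S_2(\eta,\tau)\asymp\eta\log\frac1{\tau+\eta},\qquad S_d(\eta,\tau)\asymp\frac\eta{\tau+\sqrt\eta}\quad(d\ge3),$$
*with constants depending only on $R$.*

To obtain the upper bounds, let $\tau_1=1600\eta\log(1/\eta)$ if $d=2$, and $\tau_1=9\sqrt\eta$ otherwise. For $\tau\ge\tau_1$, apply Theorem 1. For $\tau<\tau_1$, apply it with $\tau_1$ and dilate the resulting set by $(1-\tau_1)^{-1}$ about a point of $K$. This gives reach at least $1$ and moves points by at most $CR\tau_1$, which is of the stated order. The lower bounds are proved in Section 4.

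## 3 Reach estimation

Given a finite set $\mathcal X_n$, let $G_n$ join the points at distance at most $\varepsilon_n$, and let $d_{G_n}$ be the shortest path distance with Euclidean edge lengths. The estimator of CFM is
$$\hat r_n=\sup\Big\{r>0:\ d_{G_n}(x,y)\le(1+\varepsilon_n^2)\,a_r(\|x-y\|)\ \text{ for all }x,y\in\mathcal X_n,\ \|x-y\|<2r\Big\}.$$
The proof of Theorem 1 gives this number a meaning that requires no model for the data.

**Corollary 1.** *Let $\mathcal X_n$ be any finite set with $\hat r_n\ge r$. If $\varepsilon_n\le c$, some double offset $N$ of $\mathcal X_n$ satisfies*
$$\operatorname{reach}(N)\ge r-C\varepsilon_n,\qquad d_H(\mathcal X_n,N)\le C\varepsilon_n .$$
*The constants depend only on $r$, uniformly on compact subsets of $(0,\infty)$.*

Suppose now that $\mathcal X_n\subset M$, where $M$ has reach $r_0\in(0,\infty)$. We describe the error of $\hat r_n$ by two functions. The first is a penalized form of (F3), and the second is the reach that can be gained by a small perturbation:
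$$b_M(\eta)=\inf_{p,q\in M}\frac{\|q-p\|^2+\eta r_0^2}{2d(q-p,\operatorname{Tan}(M,p))}-r_0,\qquad \omega_M(\Delta)=\sup_{d_H(M,N)\le\Delta}\operatorname{reach}(N)-r_0 .$$
The function $b_M$ is an infimum of increasing affine functions, and $b_M(0)=0$. Hence it is concave, non-decreasing, and tends to $0$ with $\eta$. Considering separately the pairs with $\|q-p\|\le4r_0$ and the others, we also get
$$b_M(\eta)\ge\eta r_0/8\qquad(\eta\le1). \tag{3}$$

**Theorem 3.** *Assume that $\varepsilon_n\to0$ and $d_H(\mathcal X_n,M)/\varepsilon_n^3\to0$. For $n$ large enough, $\hat r_n\ge r_0$ and*
$$\hat r_n-r_0+\varepsilon_n^2\asymp b_M(\varepsilon_n^2). \tag{4}$$
*If $d=2$, or if $M$ is a union of closed balls of radius $\lambda>0$, then also*
$$\hat r_n-r_0+\varepsilon_n^2\asymp\omega_M(\varepsilon_n^2)+\varepsilon_n^2. \tag{5}$$
*The constants depend only on $r_0$ and, where it appears, on $\lambda$.*

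In particular $\hat r_n\to r_0$. In the plane, (5) says that the overestimation is comparable to the reach gained by moving $M$ a distance $\varepsilon_n^2$.

**Remark 1.** Statement (5) fails in $\mathbb R^3$. For the arc of a helix in Section 4.2 with $k=k_0$, inequalities (7), (8) and (11) give $r_0=1$ and $\hat r_n-r_0\ge\varepsilon_n/\sqrt2$, whereas $\omega_M(\varepsilon_n^2)\le C\varepsilon_n^2$.

## 4 Non-improvability

Both lower bounds in Theorem 2 are attained by analytic arcs. The competing set $N$ is arbitrary, so we first find in it a curve that follows the arc.

**Lemma 1.** *Let $h:[-1/2,1/2]\to\mathbb R^d$ be a smooth unit speed curve with $\|h''\|\le2$ and image $K$. Suppose that $\operatorname{reach}(N)\ge\rho\ge1/2$ and $d_H(K,N)\le\Delta\le c$. Let $V$ be a Lipschitz vector field supported in $[-1/4,1/4]$, with $V'$ of finite total variation $\operatorname{Var}(V')$. Then*
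$$\int\langle h'',V\rangle\le\frac1\rho\int\|V\|+C\Delta\operatorname{Var}(V'). \tag{6}$$

*Proof.* Project a subarc of length $L$ onto its tangent at the midpoint. Its chord is then seen to be at least $\int_{-L/2}^{L/2}\cos(2u)\,du=\sin L$. So $h$ is injective and, by (2), $\operatorname{reach}(K)\ge1/2$. The nearest point maps $\pi_N:K\to N$ and $\pi_K:N\to K$ are therefore $(1+C\Delta)$-Lipschitz. In either set, points at distance at most $2\Delta$ are at geodesic distance at most $\pi\Delta$.

Let $\gamma$ be a unit speed shortest path in $N$ from $\pi_Nh(-1/2)$ to $\pi_Nh(1/2)$, starting at time $-1/2$. Write $\pi_K\gamma(t)=h(t')$. Projecting $\gamma|_{[-1/2,t]}$ to $K$, and $h|_{[-1/2,t']}$ to $N$, gives $|t-t'|\le C\Delta$. Thus $\gamma$ has length $1+O(\Delta)$, and $\|\gamma-h\|\le C\Delta$ on $[-1/4,1/4]$.

Let $v$ be a unit vector and $\phi\ge0$ a test function. For small $e>0$, the projection of $\gamma+e\phi v$ onto $N$ is no shorter than $\gamma$. By (F1), its speed is at most $\|\gamma'+e\phi'v\|\,\rho/(\rho-e\phi)$. Differentiating at $e=0$ gives $-\int\phi'\langle\gamma',v\rangle\le\rho^{-1}\int\phi$. Hence $\gamma'$ is Lipschitz and $\|\gamma''\|\le1/\rho$ almost everywhere. Integrating $\int\langle h''-\gamma'',V\rangle$ by parts twice proves (6). $\square$

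In both examples we may assume $\Delta\le c$, since otherwise the lower bound is immediate.

### 4.1 The plane

Put $\xi=\eta/2$ and define $h$ on $[-1/2,1/2]$ by
$$h'(t)=\big(\cos(t+\psi(t)),\ \sin(t+\psi(t))\big),\qquad\psi(t)=\frac{\xi t}{t^2+\xi}.$$
This is a circular arc with a logarithmic dent. We have $|\psi'|\le1$, $\psi^2\le\xi/4$ and $0\le t\psi(t)\le\xi$.

Consider a parameter interval $I$ of length $L$ and midpoint $m$. Its chord $\ell$ satisfies
$$\ell\ge\int_I\cos(t-m+\psi)\,dt\ge2\sin\frac L2-\cos m\int_I\psi\sin t\,dt+\sin m\int_I\psi\cos t\,dt-\frac{\xi L}8 .$$
The first integral on the right is at most $\xi L$. The second has the sign of $m$, because its integrand is odd and is positive for $t>0$. So $\ell\ge2\sin(L/2)-9\xi L/8$. Since $a_1$ is increasing and $(2/\sqrt3)$-Lipschitz on $[0,1]$,
$$a_1(\ell)\ge(1-1.3\,\xi)L\ge L/(1+\eta).$$
Therefore $\operatorname{reach}_\eta(K)\ge1$.

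Now let $\operatorname{reach}(N)\ge1-\tau$ and $d_H(K,N)\le\Delta$. For $T\le1/4$ take $V(t)=(T-|t|)_+(-\sin t,\cos t)$. Then $\int\|V\|=T^2$, $\operatorname{Var}(V')\le C$, and
$$\int\langle h'',V\rangle=\int(T-|t|)_+(1+\psi')\cos\psi\,dt\ge T^2(1-\xi)+2\int_0^T\sin\psi\,dt .$$
Using $2\sin\psi\ge\psi$ on $[0,T]$, we get from (6) that
$$C\Delta\ge\frac\xi2\log\Big(1+\frac{T^2}\xi\Big)-T^2(2\tau+\xi).$$
The choice $T^2=\xi/(16(2\tau+\xi))$ gives $\Delta\ge c\,\eta\log(1/(\tau+\eta))$ for small $\tau$ and $\eta$.

### 4.2 Dimension three and higher

Consider the unit speed helix of curvature one,
$$h(t)=\big(k^{-2}\cos kt,\ k^{-2}\sin kt,\ \sqrt{1-k^{-2}}\;t\big),\qquad|t|\le1/2 .$$
A subarc of length $L$ has chord $\ell$ given by $\ell^2=L^2-k^{-4}g(kL)$, where $g(x)=x^2-2+2\cos x$. We have $g(x)\le x^2$, $g(x)<x^4/12$ for $x\ne0$, and $g(x)=x^4/12-x^6/360+O(x^8)$. So there is $c_1>0$ such that, with $m=\min(k^2L^2,1)$,
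$$L^2-\ell^2\le\frac{L^4}{12}(1-2c_1m),\qquad\ell^4\ge L^4(1-2k^{-2}m).$$

Let $k\ge k_0=\sqrt{2/c_1}$ and $r=1+\sigma$, with $0<2\sigma<c_1$. Since $a_r(\ell)^2\ge\ell^2+\ell^4/(12r^2)$,
$$L^2-a_r(\ell)^2\le\frac{L^4}{12}(2\sigma-c_1m).$$
The right side is positive only when $k^2L^2<k_0^2\sigma$, so it is at most $L^2k_0^2\sigma^2/k^2$. If $\sigma=(k/k_0)\sqrt\eta$, we obtain $a_r(\ell)^2\ge(1-\eta)L^2\ge L^2/(1+\eta)^2$. Thus, whenever this $\sigma$ is small,
$$\operatorname{reach}_\eta(K)\ge1+(k/k_0)\sqrt\eta . \tag{7}$$

On the other hand, take $V=\chi h''$ in Lemma 1, where $\chi\ge0$ is a fixed smooth bump of integral one. This gives
$$1-1/\rho\le Ck^2\Delta . \tag{8}$$

Choose $\sigma=4\tau+\sqrt\eta$ and $k=k_0\sigma/\sqrt\eta$. If $N$ has reach at least $(1-\tau)r\ge1+\sigma/2$, then (8) yields $\Delta\ge c\sigma/k^2\ge c\eta/\sigma$. Rescaling by $1/r$ completes the proof of Theorem 2. $\square$

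## 5 Some examples

Throughout this section we assume the sampling conditions of Theorem 3.

### 5.1 The annulus

For the annulus considered by CFM, any two points of the inner circle attain the infimum in (F3). Whenever this infimum is attained, $b_M(\eta)\asymp\eta$, and so $\hat r_n-r_0=O(\varepsilon_n^2)$.

### 5.2 The half-ellipse

Their second example is $M=\{(\cos u,\frac12\sin u):|u|\le\pi/2\}$, with $r_0=1/4$. For points $p,q$ with parameters $u,v$, the denominator in (F3) is of order $(u-v)^2$, and the quotient equals
$$\frac14\Big(1+3\sin^2\frac{u+v}2\Big)\big(1+3\sin^2u\big)^{1/2}.$$
Hence $b_M(\eta)\asymp\inf_{u\ne v}\{u^2+v^2+\eta/(u-v)^2\}\asymp\sqrt\eta$, and $\hat r_n-r_0\asymp\varepsilon_n$.

CFM observed a larger bias for manifold-valued data. In these two examples the difference in order comes from how the infimum in (F3) is approached, and not from the dimension of $M$.

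### 5.3 A standard set with an arbitrarily slow rate

For $f\in\mathcal C^2[-1,1]$, let $M_f=\{(x,y+f(x)):|x|\le1,\ 0\le y\le1\}$. Two points $p,q\in M_f$ are joined by the image of a segment of the rectangle. The initial velocity of this curve differs from $q-p$ by at most $\|f''\|_\infty\|q-p\|^2/2$. By (F3), $\operatorname{reach}(M_f)\ge1/\|f''\|_\infty$.

Let $\mu:[0,1]\to[0,1/2]$ be continuous and increasing, with $\mu(0)=0$. Take $f''(x)=1-\mu(|x|)$ and $f(0)=f'(0)=0$. The upper edge has curvature one at $x=0$, so $r_0=1$. Replacing $f''$ by $\min(f'',1-\mu(\Delta))$ changes $f$ by at most $\Delta$. Thus $\omega_{M_f}(\Delta)\ge\mu(\Delta)$, and (5) gives
$$\hat r_n-r_0\ge c\,\mu(\varepsilon_n^2)-\varepsilon_n^2 .$$
The function $\mu$ may vanish arbitrarily slowly, although $M_f$ is connected and standard with respect to the uniform distribution.

Consequently, the bound $\hat r_n\le r_0/(1-\varepsilon_n)$ in Theorem 2 of CFM, and the rate in their Corollary 1, do not hold in the stated generality. Their proof sets aside the pairs at distance less than $2r_0(1-\varepsilon_n)$. For those pairs, however, the inequality with radius $r_0$ does not imply the inequality with a larger radius.

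## 6 Concluding remarks

The relaxed metric inequality certifies the reach of a nearby set, rather than that of the set itself. With this reading, a loss of order $\varepsilon_n$, as in the bound of CFM, holds for any data (Corollary 1). For the sampled set itself, the error is $O(\varepsilon_n)$ if and only if $b_M(\varepsilon_n^2)=O(\varepsilon_n)$.

We have not optimized the constants. The diameter enters Theorem 2 only through the dilation used for very small $\tau$, and the best dependence on it in that range remains open.

## Appendix

### A.1 Proof of Theorem 1

For $z\notin K$, let $U(z)$ be the compact set of unit vectors pointing from $z$ to its nearest points in $K$. The one-sided derivative of $d(\cdot,K)$ at $z$ in the direction $v$ is $\min_{u\in U(z)}\langle-u,v\rangle$.

**Lemma 2.** *Assume (1), and put $\theta(t)=20\eta r/(r-t)$. If $0<d(z,K)<r$, then*
$$\langle u,u'\rangle>1-\theta(d(z,K))\quad\text{for all }u,u'\in U(z). \tag{9}$$

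*Proof.* Let $t=d(z,K)$ and $\ell=t\|u-u'\|$, which we may assume positive. Projecting a path in $K$ radially onto the sphere of centre $z$ and radius $t$ does not increase its length. So $a_t(\ell)\le(1+\eta)a_r(\ell)$, and
$$\frac{\ell^2}{24t^2}\cdot\frac{r-t}r\le F\Big(\frac\ell{2t}\Big)-F\Big(\frac\ell{2r}\Big)\le\frac\pi2\eta .$$
Since $\langle u,u'\rangle=1-\ell^2/(2t^2)$ and $6\pi<20$, the claim follows. $\square$

The next lemma is a version of results of Chazal et al. (2007, 2009). We prove it in the form needed here.

**Lemma 3.** *Let $0<t\le s$ and let $\theta:[t,s]\to(0,1/2]$ be continuous. Assume that (9) holds whenever $t\le d(z,K)\le s$.*

*(i) If $d(z,K)=t$, there is $z^*$ with $d(z^*,K)=s$ and $\|z^*-z\|\le s-t+2\int_t^s\theta$.*

*(ii) If $y\notin A_s$ and $z$ is a nearest point to $y$ in $A_s$, then $y-z$ lies in the convex cone generated by $U(z)$.*

*(iii) If $K$ is a union of closed balls of radius $\lambda\ge0$ and $0<\rho\le\min\{s,(1-\theta(s))(s+\lambda)\}$, then $\operatorname{reach}(K_{s,\rho})\ge\rho$.*

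*Proof.* (i) Let $\Phi(v)=\int_t^v(1+2\theta)$. The points $z^*$ with $t\le d(z^*,K)\le s$ and $\|z^*-z\|\le\Phi(d(z^*,K))$ form a compact set containing $z$. Take one farthest from $K$. If $d(z^*,K)<s$, move it in a direction $-u$ with $u\in U(z^*)$. Then $\Phi(d(z^*,K))$ increases at a rate greater than $(1+2\theta)(1-\theta)\ge1$, which contradicts the choice of $z^*$.

(ii) Here $d(z,K)=s$. By (9), every $w$ in the convex hull of $U(z)$ has $\|w\|\ge1-\theta(s)$, so the cone is closed. If it does not contain $y-z$, there is $v$ with $\langle v,y-z\rangle>0$ and $\langle v,u\rangle\le0$ for all $u\in U(z)$. Subtracting from $v$ a small multiple of an element of $U(z)$ makes the last inequalities strict. Moving $z$ in the direction $v$ then keeps it in $A_s$ and brings it closer to $y$, a contradiction.

(iii) Let $0<d(q,K_{s,\rho})<\rho$. Then $0<d(q,A_s)<\rho$. Let $z$ be a nearest point to $q$ in $A_s$, and let $\nu$ be the direction of $q-z$. By (ii), $\nu=w/\|w\|$ with $w$ in the convex hull of $U(z)$.

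For $u\in U(z)$, a ball of radius $\lambda$ in $K$ that contains $z+su$ must have centre $z+(s+\lambda)u$. Every $z'\in A_s$ is at distance at least $s+\lambda$ from this centre, that is,
$$2(s+\lambda)\langle z'-z,u\rangle\le\|z'-z\|^2 .$$
Averaging over $u$ and using $(s+\lambda)\|w\|\ge\rho$, we get $2\rho\langle z'-z,\nu\rangle\le\|z'-z\|^2$ for all $z'\in A_s$. This says that $y=z+\rho\nu$ belongs to $K_{s,\rho}$. The open ball of centre $z$ and radius $\rho$ misses $K_{s,\rho}$, and $q$ lies on the open segment from $z$ to $y$. So $y$ is the only nearest point to $q$. $\square$

**Distance to $K$.** Take $\theta$ from Lemma 2 and $s<r$ with $\theta(s)\le1/2$. Let $y\in K_{s,\rho}\setminus K$ and $t=d(y,K)<s$. Lemma 3(i) gives $\rho\le d(y,A_s)\le s-t+2\int_t^s\theta$. If $t<r_0\le s$, we may first move $y$ along its normal to distance $r_0$, by (F2), and apply the lemma from there. Therefore
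$$d_H(K,K_{s,\rho})\le s-\rho+40\eta r\log\frac{r-t_0}{r-s}\qquad\text{for every }t_0\in[0,\min(r_0,s)]. \tag{10}$$

**Part (a).** Take $s=(1-\tau/2)r$, so that $\theta(s)=40\eta/\tau\le\tau/2$, and take $\rho=(1-\theta(s))s\ge(1-\tau)r$. Lemma 3(iii) with $\lambda=0$ bounds the reach. By (10), the distance is at most $40\eta r(1/\tau+\log(2/\tau))\le80\eta r/\tau$.

**Part (b).** Now $\theta(s)=20\eta/\tau\le1/2$. Write $H=K_{s,s}$. By (10), $d_H(K,H)\le\Delta:=40r\eta\Lambda$. Under the second assumption $(1-\theta(s))(s+\lambda)\ge s$, and Lemma 3(iii) applies with $\rho=s$.

It remains to treat $d=2$. Let $\gamma$ be a path in $H$ from $y_1$ to $y_2$, with $0<\ell=\|y_1-y_2\|<2s$. For $p\notin\gamma$, let $\Theta(p)$ be the increment of the argument of $\gamma-p$ along the path. The function $\Theta$ is continuous, and it is congruent modulo $2\pi$ to the oriented angle from $y_1-p$ to $y_2-p$. Put $\beta_t=\arcsin(\ell/2t)$. We use the inscribed angle theorem in the following form.

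> $(*)$ An open disc of radius $t$ with $y_1,y_2$ on its boundary is, for one of the two orientations of the plane, exactly the set where the oriented angle belongs to $(\beta_t,\pi+\beta_t)$ modulo $2\pi$. All these values are taken. The angle is $2\beta_t$ at the centre and $\pi+\beta_t$ on the shorter arc.

**Lemma 4.** *If $\gamma$ has length less than $\pi s$, then $|\Theta|<\pi$ on $A_s$, and $|\Theta|<\pi+\beta_s$ outside $H$.*

*Proof.* The first claim holds because $\gamma$ stays at distance at least $s$ from $A_s$.

A point $p\notin H$ lies in an open disc $D$ of radius $s$ and centre $z\in A_s$, and $D$ misses $H$. Suppose that $|\Theta(p)|>\pi$. The oriented angle equals $\pi$ only on the open chord $(y_1,y_2)$, so the open segment from $z$ to $p$ meets this chord. It does so transversally, because $z$ is not on the chord and $y_1,y_2\notin D$. It follows that $|\Theta(p)|=2\pi-\angle y_1py_2$.

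Since $D$ is convex and omits $y_1,y_2$, it meets the line through them only inside the chord. The point $p$ lies in the smaller cap that this line cuts from $D$. That cap is contained in the smaller cap of radius $s$ built on the whole chord, on the same side. Indeed, as graphs over the line, two semicircles of equal radius have a monotone difference, and here the difference is non-negative at both ends of the shorter base. Hence $\angle y_1py_2>\pi-\beta_s$. $\square$

*Step 1: every $y\in\partial H$ is joined to $K$ by a path in $H$ of length at most $\pi\Delta/2$.*

Let $y\in\partial H\setminus K$, and let $z\in A_s$ satisfy $\|y-z\|=d(y,A_s)=s$. Let $D$ be the open disc of centre $z$ and radius $s$. By Lemma 3(ii), and because $d=2$, the point $y$ lies on the shorter arc of $\partial D$ between two distinct points of $K\cap\partial D$. By (9) these two points are less than $s$ apart, so by (1) they are joined in $K$ by a path of length less than $\pi s$. Let $\Theta$ be the function associated with this path, with the orientation given by $(*)$ for $D$.

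Since $|\Theta(z)|<\pi$, we have $\Theta(z)=2\beta_s$, and by continuity $\Theta(y)=\pi+\beta_s$. Along any path that starts at $y$ and avoids $K\cup D$, the function $\Theta$ cannot enter $(\beta_s,\pi+\beta_s)$, so it remains at least $\pi+\beta_s$. By Lemma 4, such a path lies in $H$.

Now take the segment from $y$ to a nearest point of $K$, replace its part inside $D$ by the shorter arc of $\partial D$, and stop at the first point of $K$. This is the required path.

*Step 2: points $y_1,y_2\in\partial H$ with $\|y_1-y_2\|<2s$ are joined in $H$ by a path of length less than $\pi s$.*

Rescale so that $r=1$. The hypothesis gives $\Delta\le\tau/20$ and $\eta\le\tau/800$. Step 1 leads to two points of $K$ at distance less than $2u$, where $u=s+\pi\Delta/2\in[1/2,\,1-0.92\tau]$. We have
$$a_1(2u)\le\pi u-(\pi-2)u(1-u^2)\le\pi u-3\tau/4 .$$
By (1), the total length is at most
$$\pi\Delta+(1+\eta)a_1(2u)\le\pi s+9\Delta+\pi\eta-3\tau/4<\pi s .$$

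*Step 3: conclusion.*

Suppose that some point has two nearest points $y_1\ne y_2$ in $H$, at distance $t<s$. They lie on the boundary of an open disc $D$ of radius $t$ that misses $H$. Let $\Theta$ be associated with the path of Step 2. By $(*)$,
$$\Theta(D)=(\beta_t,\pi+\beta_t)+2\pi j$$
for some integer $j$. As $\beta_t\le\pi/2$, this implies $\sup_D|\Theta|\ge\pi+\beta_t>\pi+\beta_s$, contradicting Lemma 4. So $\operatorname{reach}(H)\ge s$. $\square$

### A.2 Proof of Corollary 1

Write $\varepsilon=\varepsilon_n$ and $K=\mathcal X_n$. Let $x,y$ be nearest points to $z$, at distance $t\in[\varepsilon,r)$. Project the vertices of a path of $G_n$ radially onto the sphere of centre $z$ and radius $t$, and join them by arcs. This gives
$$a_t(\|x-y\|)\le(1+\varepsilon^2/t^2)\,d_{G_n}(x,y).$$
The computation in Lemma 2 then yields (9) with
$$\theta(t)=20r\varepsilon^2(2+t^{-2})/(r-t).$$

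Let $s=r-\varepsilon$. For small $\varepsilon$ we have $\theta\le1/2$ on $[10\varepsilon,s]$, and both $\theta(s)$ and $\int_{10\varepsilon}^s\theta$ are $O(\varepsilon)$. Take $\rho=(1-\theta(s))s$ and $N=K_{s,\rho}$. Lemma 3(iii) gives $\operatorname{reach}(N)\ge\rho\ge r-C\varepsilon$. If $y\in N$ and $d(y,K)\ge10\varepsilon$, Lemma 3(i) gives $d(y,K)\le s-\rho+2\int_{10\varepsilon}^s\theta\le C\varepsilon$. $\square$

### A.3 Proof of Theorem 3

Constants may now depend on $r_0$. Write $\varepsilon=\varepsilon_n$ and $\delta=d_H(\mathcal X_n,M)$.

*Step 1: for $n$ large enough,*
$$\operatorname{reach}_{\varepsilon^2/2}(M)\le\hat r_n\le(1+\varepsilon^2)\operatorname{reach}_{C\varepsilon^2}(M). \tag{11}$$

As in Bernstein et al. (2000), for pairs of sample points,
$$d_M\le(1+\varepsilon^2/r_0^2)\,d_{G_n},\qquad d_{G_n}\le(1+8\delta/\varepsilon)\,d_M .$$
The first bound follows by applying (2) to each edge. The second is clear if $d_M\le\varepsilon$. Otherwise, cut a shortest path into pieces of length between $\varepsilon/4$ and $\varepsilon/2$, and move each cut point to a nearest sample point. Since $\delta=o(\varepsilon^3)$, the left inequality in (11) follows.

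Let $r\le\hat r_n$ be finite and $r'=r/(1+\varepsilon^2)$. Take $x,y\in M$ with $\ell=\|x-y\|<2r'$. If $\ell\le\varepsilon$, then $d_M(x,y)\le(1+\varepsilon^2/r_0^2)\ell$ by (2). Otherwise, the sample points nearest to $x$ and $y$ are at distance at most $(1+\varepsilon^2)\ell<2r$. As $a_r((1+\varepsilon^2)\ell)=(1+\varepsilon^2)a_{r'}(\ell)$,
$$d_M(x,y)\le\pi\delta+(1+\varepsilon^2/r_0^2)(1+\varepsilon^2)^2a_{r'}(\ell)\le(1+C\varepsilon^2)\,a_{r'}(\ell).$$
This proves (11). In the remaining steps we rescale so that $r_0=1$, and take $\eta$ small.

*Step 2: $\operatorname{reach}_\eta(M)-1\ge(b_M(\eta)-3\eta)/2$.*

We may assume $b=b_M(\eta)\ge3\eta$. Put $r=1+b/2$ and $u_0=(2r\eta/b)^{1/2}\le1$. Since $F'(v)\le v$ on $[0,1/2]$,
$$a_1(u)-a_r(u)\le u^3(1-1/r)\le\eta u\qquad(u\le u_0). \tag{12}$$
Together with (2), this gives (1) for pairs at distance at most $u_0$.

Let $x,y\in M$ with $u_0<\ell=\|x-y\|<2r$. Consider the compact set of $p\in M$ with
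$$u_0\le\|x-p\|\le\ell,\qquad d_M(y,p)+a_r(\|x-p\|)\le a_r(\ell).$$
It contains $y$. Choose $p$ in it minimizing $u=\|x-p\|$, and suppose that $u>u_0$. Then
$$d(x-p,\operatorname{Tan}(M,p))\le\frac{u^2+\eta}{2(1+b)}<\frac{u^2}{2r}.$$
So some unit vector $w\in\operatorname{Tan}(M,p)$ satisfies
$$\langle w,x-p\rangle>u\sqrt{1-u^2/4r^2}=u/a_r'(u).$$
Take $p'\in M$ tending to $p$ with limiting direction $w$. By (2), $d_M(p,p')/\|p-p'\|\to1$. Hence $p'$ eventually belongs to the set and is closer to $x$, a contradiction.

Thus $u=u_0$, and by (12),
$$d_M(x,y)\le a_r(\ell)-a_r(u_0)+a_1(u_0)\le(1+\eta)a_r(\ell).$$

*Step 3: $\operatorname{reach}_\eta(M)-1\le Cb_M(\eta)$.*

Write $r=\min(\operatorname{reach}_\eta(M),2)=1+2\sigma$. Since $b_M(\eta)\to0$, it suffices to show that $\sigma\le Cb_M(\eta)$. By (3) we may assume $\sigma\ge80\eta$. Put $s=1+\sigma$ and $\Delta=56\eta\le\sigma$.

Let $\nu$ be a unit normal at $p\in M$. By (F2) and Lemmas 2 and 3(i), applied at $p+\nu$, there is $z^*$ with
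$$d(z^*,M)=s,\qquad\|z^*-p-\nu\|\le\sigma+40\eta r\log2\le\sigma+\Delta .$$
Write $z^*=p+s\nu+w$. The last bound and $\|z^*-p\|\ge s$ give
$$2\sigma\langle\nu,w\rangle+\|w\|^2\le3\sigma\Delta,\qquad2s\langle\nu,w\rangle+\|w\|^2\ge0 .$$
Eliminating $\langle\nu,w\rangle$, we obtain $\|w\|^2\le3s\sigma\Delta\le5\sigma\Delta$.

Let $q\in M$ and $\ell=\|q-p\|$. From $\|q-z^*\|\ge s$ and $\|z^*-p\|\le s+\Delta$,
$$2s\langle q-p,\nu\rangle\le\ell^2+4\Delta+2\ell\|w\|\le(1+\sigma/2)(\ell^2+14\Delta).$$
By (F2), $d(q-p,\operatorname{Tan}(M,p))$, when positive, is the maximum of $\langle q-p,\nu\rangle$ over the unit normals. Therefore
$$b_M(14\Delta)\ge\frac{1+\sigma}{1+\sigma/2}-1\ge\frac\sigma3 .$$
Concavity gives $b_M(14\Delta)\le784\,b_M(\eta)$, and the claim follows.

Steps 1 to 3, together with (3) and the concavity of $b_M$, prove $\hat r_n\ge r_0$ and (4).

*Step 4: proof of (5).*

Let $d_H(M,N)\le\Delta$, with $\Delta$ small and $\operatorname{reach}(N)\ge1$. By (F1), the set $B(N,\Delta)$ has reach at least $\operatorname{reach}(N)-\Delta$, and $M\subset B(N,\Delta)\subset B(M,2\Delta)$. Projecting its shortest paths onto $M$ multiplies their lengths by at most $1+4\Delta$. So
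$$\operatorname{reach}_{4\Delta}(M)\ge\operatorname{reach}(N)-\Delta .$$
By Step 3 and (3), $\omega_M(\Delta)+\Delta\le Cb_M(\Delta)$.

Conversely, let $r=\operatorname{reach}_\eta(M)\le2$ and $s=(r+1)/2$, so that $\Lambda=\log2$ if $r>1$. Under either hypothesis of (5), Theorem 1(b) applies unless $r-1\le C\eta$, where $C$ may now depend on $\lambda$. It gives a set of reach at least $s$ within $56\eta$ of $M$. In both cases,
$$r-1\le2\omega_M(56\eta)+C\eta .$$
Taking $\eta=\Delta/56$ and using Step 2 and concavity, we get $b_M(\Delta)\le C(\omega_M(\Delta)+\Delta)$. Hence (5) follows from (4). $\square$
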